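# Limits of Convex Tests for Value-Based Methods: Stability of Linear Q-Learning Is Undecidable Above a Sharp Discount Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear and semidefinite programs certify the convergence of value computation, value iteration, and temporal difference learning. We show that this approach has no exact extension to Q-learning with linear function approximation. We consider finite Markov decision processes with zero rewards, sampled along one ergodic trajectory whose actions are drawn from a fixed distribution with smallest probability $\mu_{\min}$. If the discount factor satisfies $\gamma^2\le\mu_{\min}$, a familiar quadratic Lyapunov function proves stability of every instance. For every rational discount factor and action distribution with $\gamma^2>\mu_{\min}$, we prove that no terminating algorithm can distinguish the instances that converge exponentially in mean square for all small constant stepsizes from those that diverge exponentially. Twelve features and two actions suffice. In the same regime, almost sure convergence and boundedness are undecidable for every Robbins–Monro schedule with steps at most one, and no computable family of convex programs is correct even for almost all feature matrices.

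## I. INTRODUCTION

One can often analyze an iterative algorithm by writing it as a feedback system and searching for a Lyapunov function with a convex program [2]. Guo and Hu [1] carried this out for three value-based methods in reinforcement learning. Value computation (VC) is a positive linear system and value iteration (VI) is a switched positive system, and both are certified by linear programs (LPs). Temporal difference (TD) learning with linear features is a Markovian jump linear system [3], and a semidefinite program (SDP) characterizes its mean square stability.

The next method on this list is Q-learning with linear features, which combines the greedy switching of VI with the sampling and approximation of TD. It has long been known that this combination can diverge [4], [5]. Sufficient conditions for convergence have been obtained from quadratic Lyapunov functions [6], [7], from switched comparison systems [8], and recently from the joint spectral radius [9]. Further counterexamples appear in [10]. These works leave open whether some test, however expensive, can play the role that the SDP plays for TD.

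In this paper, we show that there is no such test. We take zero rewards and draw actions from a fixed distribution $\mu$, so the optimal Q-function is exactly representable and the data do not depend on the weights. When $\gamma^2\le\mu_{\min}$, every instance is stable. As soon as $\gamma^2>\mu_{\min}$, exponential convergence cannot be algorithmically separated from exponential divergence. Both behaviors persist under small changes of the features in our instances, so a test fails even if it is allowed to answer arbitrarily on marginal cases. Along the way, we prove that global exponential stability is undecidable for systems $\dot\theta=\sum_k\xi_k\max\{0,\zeta_k^{\mathsf T}\theta\}$ in $\mathbb R^{12}$.

The closest earlier work is by Blondel, Bournez, Koiran, and Tsitsiklis [11], who used Hooper's theorem [12] to show that stability of discrete-time saturated linear systems is undecidable. We borrow their use of that theorem. Our setting requires a homogeneous Lipschitz flow, realized by a Markov decision process (MDP), with conclusions that survive sampling noise. Undecidability under arbitrary switching [13] does not address greedy switching. We also use real encodings of stacks [14], [15], alternating register copies [16], and the ODE method [17], [18]. The stable side of our threshold is essentially the criterion of [6], [7], and is included to show sharpness.

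## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notation

The Euclidean norm is $\|\cdot\|$. We write $x_+=\max\{x,0\}$ and $\operatorname{sat}(x)=\max\{-1,\min\{x,1\}\}$. A *hinge function* is a finite sum $\sum_k\xi_k(\zeta_k^{\mathsf T}y+d_k)_+$ with rational coefficients. It is a *hinge field* if the $\xi_k$ are vectors, and it is *homogeneous* if every $d_k$ is zero. Any continuous function of one variable with finitely many rational linear pieces, composed with a rational affine function, is a hinge function. GES stands for globally exponentially stable.

### B. Q-Learning with Linear Function Approximation

Fix an action set $\{1,\dots,l\}$ with $l\ge2$, a rational discount factor $\gamma\in(0,1)$, and a rational action distribution $\mu$ with $\mu_{\min}=\min_a\mu(a)>0$. The actions $a_k$ are drawn independently from $\mu$.

An *instance* is a finite MDP with zero rewards, together with features $\phi(s,a)$ that span $\mathbb R^d$. We require the state chain $\{s_k\}$ to be irreducible and aperiodic. Algorithms receive instances with rational data.

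With $z_k=(s_k,a_k,s_{k+1})$ and deterministic stepsizes $\alpha_k\in(0,1]$, Q-learning is
$$\theta_{k+1}=\theta_k+\alpha_kg(z_k,\theta_k),\qquad g(z,\theta)=\phi(s,a)\Big(\gamma\max_{a'}\phi(s',a')^{\mathsf T}\theta-\phi(s,a)^{\mathsf T}\theta\Big).\tag{1}$$
The weight $\theta=0$ represents the optimal Q-function. The *mean field* $F(\theta)$ is the stationary expectation of $g(z,\theta)$, and $\Phi_t$ is the flow of $\dot\theta=F(\theta)$. Both $g(z,\cdot)$ and $F$ are positively homogeneous and have Lipschitz constant at most $\ell=2\max\|\phi\|^2$.

An instance is *stable* if there are $C,\kappa,\bar\alpha>0$ such that
$$\mathbb E\|\theta_k\|^2\le Ce^{-\kappa\alpha k}\|\theta_0\|^2\tag{2}$$
for all $k$, $\theta_0$, $s_0$, and all constant stepsizes $\alpha\le\bar\alpha$. It is *unstable* if, for some such constants, the reverse inequality holds for all $\theta_0$ in a nonempty open set and all $k$, $s_0$, and $\alpha\le\bar\alpha$. A *Robbins–Monro schedule* satisfies $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

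### C. Background on Computability

A Turing machine started on a blank tape accepts, rejects, or runs forever. A machine is *mortal* if it halts from every configuration, with any control state and any infinite tape content. We use three classical results.

1. No algorithm terminates on every Turing machine, answers "yes" on all that accept, and answers "no" on all that reject [19].
2. From a Turing machine one can compute a one-tape machine that is mortal if and only if the first halts on a blank tape [12]. See also [20].
3. First-order sentences over the real field are decidable [21].

### D. Main Objective: An Exact Test for Q-Learning

For TD, property (2) is equivalent to the mean matrix being Hurwitz, which is the stability assumption of [1] and is decided by an SDP. We ask whether any terminating procedure does the same for (1). Table I gives the answer.

**Table I. Stability tests for value-based methods**

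| Method | Dynamic system | Test |
|---|---|---|
| VC | Positive linear | LP or SDP [1] |
| VI | Switched positive | LP [1] |
| Linear TD(0) | Markovian jump linear | SDP [1] |
| Linear Q-learning, $\gamma^2\le\mu_{\min}$ | Markovian jumps and greedy switching | Always stable (Proposition 2) |
| Linear Q-learning, $\gamma^2>\mu_{\min}$ | Markovian jumps and greedy switching | Undecidable (Theorem 1) |

The proof converts a Turing machine into a stack machine, then into a differential equation, and finally into an MDP.

## III. STABILITY ANALYSIS OF LINEAR Q-LEARNING

### A. From the Mean Field to the Algorithm

**Lemma 1.** *For every instance and $T>0$ there is $C_T$ such that, whenever $\tau=\sum_{j=m}^{k-1}\alpha_j\le T$,*
$$\mathbb E\big[\|\theta_k-\Phi_\tau(\theta_m)\|^2\,\big|\,s_0,a_0,\dots,s_m\big]\le C_T\|\theta_m\|^2\sum_{j=m}^{k-1}\alpha_j^2 .$$

*Proof.* Condition on the past, and assume $\|\theta_m\|=1$ by homogeneity. Let $\bar\theta_j$ be the ODE solution from $\theta_m$ at time $\alpha_m+\dots+\alpha_{j-1}$. These points are deterministic and bounded, and $\bar\theta_{j+1}=\bar\theta_j+\alpha_jF(\bar\theta_j)+O(\alpha_j^2)$.

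Put $\eta_j=g(z_j,\bar\theta_j)-F(\bar\theta_j)$. Geometric mixing gives $|\mathbb E\,\eta_i^{\mathsf T}\eta_j|\le C\varrho^{|i-j|}$ with $\varrho<1$. Every partial sum of $\alpha_j\eta_j$ therefore has second moment $O(\sum\alpha_j^2)$. The $L^2$ norms $e_j$ of $\theta_j-\bar\theta_j$ satisfy
$$e_i\le\ell\sum_{j<i}\alpha_je_j+O\Big(\big(\textstyle\sum\alpha_j^2\big)^{1/2}\Big),$$
and the discrete Gronwall inequality finishes the proof. ∎

We say that a homogeneous field with flow $\Phi_t$ has an *expanding cone* if there are a cone $\mathcal C\not\ni0$ with nonempty interior and constants $T,\rho>0$ such that
$$\theta\in\mathcal C,\quad t\in[T,2T],\quad\|\theta'-\Phi_t(\theta)\|\le\rho\|\theta\|\quad\Longrightarrow\quad\theta'\in\mathcal C,\quad\|\theta'\|\ge2\|\theta\|.\tag{3}$$
This property and GES are unchanged when the field is multiplied by a positive constant.

**Proposition 1.**

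1. *An instance is stable if and only if $F$ is GES. In that case $\theta_k\to0$ almost surely under every Robbins–Monro schedule.*
2. *If $F$ has an expanding cone, the instance is unstable. If also $\|\phi\|\le1/2$, then for every Robbins–Monro schedule and every $s_0$ there is a nonempty open set of $\theta_0$ from which $\|\theta_k\|\to\infty$ with positive probability.*
3. *GES and the existence of an expanding cone persist under sufficiently small changes of the features.*

*Proof.* Once the steps are at most $T$, divide time into blocks whose stepsizes sum to a number in $[T,2T]$. Over any part of a block, $\|\theta_k\|$ grows by at most the factor $e^{2\ell T}$.

Suppose $F$ is GES, and choose $T$ with $\|\Phi_t(\theta)\|\le\|\theta\|/4$ for $t\ge T$. By Lemma 1, each block halves the $L^2$ norm when its steps are small. This gives (2). For a Robbins–Monro schedule, the second moments at the ends of the blocks are summable, which gives almost sure convergence. Conversely, take $\alpha=t/k$ in (2) and let $k\to\infty$. Lemma 1 yields $\|\Phi_t(\theta)\|^2\le Ce^{-\kappa t}\|\theta\|^2$.

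Now suppose (3) holds. A block that starts in $\mathcal C$ ends in $\mathcal C$ with at least twice the norm, except with conditional probability at most $C_{2T}\rho^{-2}\sum\alpha_j^2$. For a small constant stepsize this probability is at most $1/2$. After $n$ blocks the second moment is then at least $2^{-n}4^n\|\theta_0\|^2$, which proves instability.

For a Robbins–Monro schedule, the failure probabilities after some time $k_0$ sum to at most $1/2$. Thus $\theta_{k_0}\in\mathcal C$ implies divergence with conditional probability at least $1/2$. Since $\alpha_k\ell\le1/2$, each update in (1) is a homeomorphism of $\mathbb R^d$. Fix a sample path of length $k_0$ with positive probability. The preimage of the interior of $\mathcal C$ along this path is the required open set.

Finally, a small change of the features changes $F(\theta)$ by at most $\epsilon\|\theta\|$. By Gronwall's inequality, it changes $\Phi_t(\theta)$ by $O(\epsilon)\|\theta\|$ for $t\le2T$. This preserves contraction at time $T$, and it preserves (3) with $\rho/2$ in place of $\rho$. ∎

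### B. A Quadratic Lyapunov Function Below the Threshold

**Proposition 2.** *If $\gamma^2\le\mu_{\min}$, every instance is stable.*

*Proof.* Let $Q(s,a)=\phi(s,a)^{\mathsf T}\theta$ and $V(s)=\max_aQ(s,a)$. Since $\mu_{\min}V(s)^2\le\sum_a\mu(a)Q(s,a)^2$, stationarity gives $\gamma^2\mathbb EV(s')^2\le\mathbb EQ(s,a)^2$. Hence
$$2\theta^{\mathsf T}F(\theta)=\gamma^2\mathbb EV(s')^2-\mathbb EQ(s,a)^2-\mathbb E\big(\gamma V(s')-Q(s,a)\big)^2\le-\mathbb E\big(\gamma V(s')-Q(s,a)\big)^2 .$$
For $\theta\ne0$ the right side is negative, as one sees at a pair that maximizes $|Q|$. By homogeneity, $\|\theta\|^2$ decays exponentially along the flow. Now apply Proposition 1. ∎

### C. Realizing Vector Fields Above the Threshold

Write $\theta=(v,u)\in\mathbb R^{11}\times\mathbb R$ and let $\mathcal K=\{\|v\|_\infty\le2u\}$. For homogeneous hinge fields $H$ and $\tilde H$, we call $\tilde H$ a *damped version* of $H$ if $\tilde H=H$ on $\mathcal K$ and $\theta^{\mathsf T}\tilde H(\theta)\le\theta^{\mathsf T}H(\theta)$ everywhere.

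**Lemma 2.** *Suppose $\gamma^2>\mu_{\min}$. From a homogeneous hinge field $H$ on $\mathbb R^{12}$ one can compute a rational instance with $\|\phi\|\le1/2$ whose mean field is a positive multiple of a damped version of $H$.*

*Proof.* Let action 1 have probability $\mu_{\min}$. The MDP has a hub state at which all features vanish. From the hub, it stays put with probability $1/2$. Otherwise it enters one of finitely many branches, chosen with probability proportional to a rational weight. Every branch returns to the hub, so the chain is irreducible and aperiodic.

By the cycle formula for stationary distributions, $F(\theta)$ is a positive multiple of the weighted sum of the contributions of the branches. The contribution of a branch is the expected sum of $g(z,\theta)$ along it. We use three types.

*Damping branch.* There is one state, and every action has feature $\xi$. The contribution is $-\xi\xi^{\mathsf T}\theta$.

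*Hinge branch.* There are two consecutive states. At the first, every action has feature $\xi$. At the second, action 1 has feature $(\xi+\zeta)/\gamma$ and the other actions have feature $\xi/\gamma$. The contribution is
$$\xi(\zeta^{\mathsf T}\theta)_+-\gamma^{-2}\big[\mu_{\min}(\xi+\zeta)(\xi+\zeta)^{\mathsf T}+(1-\mu_{\min})\xi\xi^{\mathsf T}\big]\theta .$$

*Amplifying branch.* As in the divergence example of [5], the features grow along the trajectory. Choose a rational $\lambda$ with $1/\gamma<\lambda<1/\sqrt{\mu_{\min}}$. There are states $1,\dots,h$. At state $i$, action 1 has feature $\lambda^i\psi$ and leads to state $i+1$, or to the hub if $i=h$. The other actions have feature zero and lead to the hub. With $\varrho=\mu_{\min}\lambda^2<1$, the contribution is
$$\psi\big(c_1(\psi^{\mathsf T}\theta)_+-c_2\psi^{\mathsf T}\theta\big)=(c_1-c_2)\psi\psi^{\mathsf T}\theta+c_1\psi(-\psi^{\mathsf T}\theta)_+,$$
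where $c_1=\gamma\lambda\sum_{i=1}^{h-1}\varrho^i$ and $c_2=\sum_{i=1}^h\varrho^i$. Since $\gamma\lambda>1$, we can choose $h$ with $c_1>c_2$.

Use a hinge branch of weight one for each term of $H$. Together these contribute $H(\theta)-S\theta$ for a symmetric matrix $S$. Add an amplifying branch of weight $J$ for each of the 22 vectors $\psi$ with $\psi^{\mathsf T}\theta=2u\pm v_i$. These vectors span $\mathbb R^{12}$, so for a large integer $J$,
$$J(c_1-c_2)\sum_\psi\psi\psi^{\mathsf T}-S\succ0 .$$
An $LDL^{\mathsf T}$ factorization writes this matrix as a positive rational combination of matrices $\xi\xi^{\mathsf T}$ with rational $\xi$. Cancel it with damping branches. What remains is
$$H(\theta)+Jc_1\sum_\psi\psi(-\psi^{\mathsf T}\theta)_+,$$
which is a damped version of $H$. Finally, scale all features by a small positive rational number. This multiplies $F$ by a positive constant. ∎

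### D. A Stack Machine with Restarts

A *stack machine* has a finite control and five stacks. Each stack holds an infinite word over a finite alphabet that contains a marker $\#$. Its *situation* is the control state together with the five top symbols. A situation is either halting, or it prescribes the next control state and one operation for each stack: push a symbol, pop, or keep.

Our machines have two special states. The state *restart* pushes $\#$ on every stack and moves to *start*. The state *start* keeps the stacks and moves to a fixed working state. The *fresh run* begins in *start* with $\#$ on top of every stack, and ends when the machine halts or enters *restart*.

**Lemma 3.** *From a Turing machine $M$ one can compute such a stack machine whose fresh run never pops the five initial markers, with the following properties. If $M$ accepts, the fresh run enters restart. If $M$ rejects, the fresh run halts, and the machine halts from every configuration.*

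*Proof.* By Hooper's theorem, compute a machine $M'$ that is mortal if and only if $M$ rejects. We first describe a search for long runs of $M'$.

A *node* consists of a state and a scanned symbol of $M'$, both held in the control, and the two halves of the tape, held on stacks 1 and 2. A *move* performs one step of $M'$. It pushes the written symbol on one stack and pops the next scanned symbol from the other. If that stack shows $\#$, the move keeps the stack and guesses the symbol. We add a root control value, with moves to every state and scanned symbol that leave the stacks unchanged.

Label the moves $1,\dots,E$. A label specifies the old state and symbol, the new symbol, and whether it was guessed, and each root move has its own label. Each move is an injective partial map on nodes. Membership in its domain or range can be tested from the control and the top symbols. The move and its inverse each use at most one operation per stack.

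Apart from an initial root move, a chain of moves gives an equally long run of $M'$: insert the guessed symbols into the initial tape in order. Conversely, an infinite run of $M'$ gives an infinite chain from the root with $\#$ on both stacks.

The search is depth first. It keeps labels on stack 3 and a pointer $i\in\{1,\dots,E+1\}$ in the control.

- If $i\le E$ and move $i$ applies, apply it, push $i$, and reset the pointer to 1.
- If $i\le E$ and move $i$ does not apply, increase the pointer.
- If $i=E+1$, stack 3 shows a label $j$, and the node is in the range of move $j$, undo that move, pop $j$, and set the pointer to $j+1$.
- Otherwise, stop.

Started at the root with pointer 1 and $\#$ on the three stacks, the search never pops these markers. If $M'$ is not mortal, it never stops.

Suppose $M'$ is mortal. By compactness, its runs have bounded length, and so do chains of moves. Consider a search from an arbitrary configuration. The labels popped from the initial content of stack 3 form a chain in reverse. At any time, the labels above the lowest level reached so far also form a chain. Hence the height of stack 3 varies within a bounded range. After it reaches its minimum, consider the word formed by the labels above that level, read from the bottom, followed by the pointer. This word has bounded length and increases lexicographically at each step. So the search stops.

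The stack machine runs this search in lockstep with a simulation of $M$ on stacks 4 and 5. The simulation reads any non-tape symbol, including $\#$, as a blank without popping it, and it idles once $M$ rejects. The state *start* initializes both controls. The machine enters *restart* if the simulated $M$ accepts, and otherwise halts when the search stops.

If $M$ accepts, the fresh search never stops, so the fresh run restarts. If $M$ rejects, the fresh run halts. In that case every run halts or restarts, and a restart is followed by a fresh run. ∎

### E. A Differential Equation That Runs the Machine

Let $\mathcal Z=[-1,1]^{11}$. We call a solution *trapped* if it lies in $\mathcal Z$ for all $t\in\mathbb R$.

**Lemma 4.** *From $M$ one can compute a hinge field $f$ on $\mathbb R^{11}$, a function $b(y)=(\zeta^{\mathsf T}y+d_0)_+$ with closed support $\mathcal B$, an open box $\mathcal U$ with $\overline{\mathcal U}\subset\mathcal Z\setminus\mathcal B$, and finite unions of closed boxes $\mathcal E,\mathcal H\subset\mathcal Z$, all rational, such that solutions of $\dot y=f(y)$ satisfy the following.*

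- **(P1)** *A trapped solution is nonconstant and never meets $\mathcal H$. Each of its visits to $\mathcal B$ is followed by a visit to $\mathcal U$.*
- **(P2)** *If $y(0)\in\mathcal E$, there is $t>0$ with $y([0,t])\subset\operatorname{int}\mathcal Z$, $y(t)\in\mathcal U$, and $\int_0^tb(y)>0$.*
- **(P3)** *If $M$ rejects, there is no trapped solution, and every solution from $\overline{\mathcal U}$ reaches $\mathcal H$ without leaving $\mathcal Z\setminus\mathcal B$.*
- **(P4)** *If $M$ accepts, every solution from $\overline{\mathcal U}$ reaches $\mathcal E$ without leaving $\mathcal Z\setminus\mathcal B$.*

The sets $\mathcal U$, $\mathcal H$, $\mathcal E$, and $\mathcal B$ represent a fresh start, a halt, an imminent restart, and a restart in progress.

*Proof.* We take $\mathcal Z$ to be a convenient rational box. An affine change of coordinates then turns it into the cube.

**Step 1: The equations.** Take the machine of Lemma 3. Number its symbols $0,\dots,B-1$ and its states $0,\dots,n-1$, with *restart* last. Encode the situation $(q,a_1,\dots,a_5)$ by
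$$j=1+B^5q+\sum_{i=1}^5B^{i-1}a_i\in\{1,\dots,N\},\qquad N=nB^5\ge32 .$$
The restart codes are those with $j\ge j_*=N-B^5+1$. Let $j_0$ be the code of $(\textit{start},\#,\dots,\#)$. Set $(\sigma_{ji},a_{ji})=(1,a)$ if situation $j$ pushes $a$ on stack $i$, $(-1,a)$ if it pops the top symbol $a$, and $(0,0)$ otherwise.

Put $L=3000N$ and $X=81^N$, and define a *gate*
$$G(e,\tau)=2NX\Big[\operatorname{sat}\Big(\tau+\frac e{4X}\Big)-\operatorname{sat}\Big(\tau-\frac e{4X}\Big)\Big].$$
It is even in $\tau$ and lies between $0$ and $Ne$. For $|e|\le2X$, it equals $Ne$ when $|\tau|\le1/2$ and vanishes when $|\tau|\ge3/2$.

Choose continuous piecewise linear functions of one variable as follows.

- $D$ takes values in $[0,B-1]$ and equals $a$ within $1/3$ of each symbol $a$.
- $\nu$ takes values in $[0,n-1]$. Within $1/3$ of a nonhalting code, it equals the next state prescribed by that code.
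- $A_0,A_1,A_2$ take values in $[0,1]$. We set $A_0(w)=1$ for $|w|\le5/4$ and $A_0(w)=0$ for $|w|\ge3/2$.
- $A_1$ is zero within $1/4$ of a symbol and one at distance at least $1/3$ from all symbols. $A_2$ does the same for the nonhalting codes.
- $\omega(w)=\frac12\operatorname{sign}(w)\min\{(|w|-1)_+,\,2-|w|\}$.

The state is $y=(p,w,x_1,\dots,x_5,r_1,r_2,r_3,m)$, and the field is
$$\begin{aligned}
\dot p&=\operatorname{sat}(w),\\
\dot w&=\omega(w)+(-L-8-p)_+-(p-20r_2-8)_+,\\
\dot x_i&=\sum_{j=1}^N\sigma_{ji}\big[G(a_{ji}-x_i,\,p-20j-5)-G(a_{ji}-x_i,\,p-20j-15)\big],\\
\dot r_1&=1+B^5\nu(r_3)+\sum_iB^{i-1}D(x_i)-r_1,\\
\dot r_2&=G(r_1-r_2,\,p+L+6),\\
\dot r_3&=G(r_2-r_3,\,p+2),\\
\dot m&=(A-m)/L,\qquad A=A_0(w)+\sum_iA_1(x_i)+A_2(r_3).
\end{aligned}\tag{4}$$
This is a hinge field. The position $p$ bounces between walls at $-L-8$ and $20r_2+8$, and it operates the gates that it passes. The $x_i$ hold the stacks. The registers $r_i$ compute and store the situation, and $m$ averages the alarm signal $A$.

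The box $\mathcal Z$ is given by
$$-L-12\le p\le20N+12,\quad|w|\le4,\quad|x_i|\le X,\quad0\le r_i\le N+1,\quad|m|\le\tfrac12 .$$
In $\mathcal Z$, the first argument of every gate has magnitude at most $2X$. Steps 2 and 3 describe a solution for as long as it stays in $\mathcal Z$.

**Step 2: The motion of $p$.** The register $r_2$ changes only when both wall forces vanish. Therefore the energy
$$W=\int_0^w\operatorname{sat}(s)\,ds+\tfrac12(-L-8-p)_+^2+\tfrac12(p-20r_2-8)_+^2$$
satisfies $\dot W=\operatorname{sat}(w)\omega(w)$. This is negative only when $|w|>2$, so $W(t')\ge\min\{W(t),3/2\}$ for $t'\ge t$.

Suppose $|w|\ge5/4$ at some time. From then on, $|w|\ge5/4$ between the walls, and $p$ moves there at exactly unit speed. A crossing of $[-L-4,-4]$ brings $|w|$ within $0.01$ of 2. After that, $|w|\ge1.99$ whenever $p$ is between the walls.

Inside the right wall, at depth $e$, we have $\dot e=\operatorname{sat}(w)$ and $\dot w=\omega(w)-e$. The left wall is symmetric. A bounce has three consecutive stages. While $w>1$, the depth grows at unit speed. While $|w|\le1$, the pair $(e,w)$ rotates on a circle for a time at most $\pi$. Once $w<-1$, the depth falls at unit speed. In particular, the time spent in a wall during one visit is bounded.

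If the entry value is $w_0\in(1,4]$, the duration $s$ of the first stage satisfies $1\le w_0+s/4-s^2/2$, so $s<2.75$. The depth stays at most $\sqrt{s^2+1}<3$, and the bounce lasts at most $2s+\pi<9$. If $w_0\le2.01$, then $s<2$, and $|w|<3.5$ throughout the bounce, since $|w|\le1+s/4+s^2/2$ on the way out.

**Step 3: One cycle.** For a symbol $a$, let $\Pi_a$ be the flow map of $dx/d\tau=G(a-x,\tau)$ over $[-3/2,3/2]$. It is a homeomorphism of $\mathbb R$. Because $G$ is even in $\tau$, a unit-speed crossing of this gate in either direction applies $\Pi_a$, and a crossing of the gate with the opposite sign applies exactly $\Pi_a^{-1}$. Moreover,
$$|\Pi_a(x)-a|\le e^{-N}|x-a|\quad\text{if }|x-a|\le2X,\qquad|\Pi_a^{-1}(x)-a|\le e^{3N}|x-a|,\tag{5}$$
and $x$ moves monotonically during a crossing. Note that $(N+1)e^{-N}<0.01$.

Assign an infinite word to each real $x$. If $x$ is within $1/3$ of a symbol $a$, its word is $a$ followed by the word of $\Pi_a^{-2}(x)$. Otherwise its word is $\#\#\cdots$. If $x$ is within $1/3$ of any symbol, then $\Pi_a^2(x)$ is within $0.01$ of $a$, so $\Pi_a^2$ pushes $a$. If $x$ is within $1/3$ of $a$, then $\Pi_a^{-2}$ pops $a$.

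A *cycle* starts when $p=-4$ and $w\le-5/4$, and it ends at the next such time. The variables $x_i$ and $r_3$ are constant while $p\le-4$, which lasts more than $2L$. Call the cycle *readable* if these $x_i$ are within $1/3$ of symbols and $r_3$ is within $1/3$ of a nonhalting code. The cycle then represents the configuration with control state $\nu(r_3)$ and with the words of the $x_i$ on its stacks. Let $j$ be the situation of this configuration. The following events occur in order.

1. By the time $p$ reaches $-L-4$, we have $|r_1-j|\le0.01$. This persists until $p$ returns to $-4$.
2. The gate at $-L-6$ contracts the distance from $r_2$ to $[j-0.01,j+0.01]$ by at least $e^{-N}$. Hence $|r_2-j|\le0.02$ for the rest of the cycle.
3. The gate at $-2$ moves $r_3$ monotonically toward $r_2$. Hence $|r_3-j|\le0.03$ for the rest of the cycle.
4. The right wall lies in $[20j+7.6,\,20j+8.4]$, so $p$ turns before $20j+11.4$. On each trip it crosses both gates of every code below $j$, and their effects cancel exactly. It crosses the first gate of code $j$ twice and does not reach the second.

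The net effect is $x_i\mapsto\Pi_{a_{ji}}^{2\sigma_{ji}}(x_i)$. Thus a readable cycle performs one step of the machine, or records a halting code in $r_3$.

We also need a bound on $m$. Suppose a readable cycle starts with $|w|\ge1.6$, and with the $x_i$ and $r_3$ within $0.1$ of their symbols and code. Then $A=0$ while $-L-8\le p\le-4$. The rest of the cycle lasts at most $50N$, and $A\le7$, so $\int A/L<1/8$. Writing $m_0$ for the initial value, we obtain
$$|m|\le|m_0|+\tfrac18\ \text{ throughout the cycle},\qquad|m|\le e^{-2}|m_0|+\tfrac18<\tfrac14\ \text{ after time }2L.\tag{6}$$

**Step 4: The sets, and trapped solutions.** Let $b=(r_3-j_*+\frac12)_+$. Let $\mathcal H$ consist of the points of $\mathcal Z$ with $p=-4$ and $r_3$ within $0.1$ of a halting code. Define $\mathcal U$ by
$$\begin{gathered}p\in(-3.9,-3.6),\quad w\in(-3.6,-1.6),\quad|x_i-\#|<0.1,\\ r_1,r_2\in(\tfrac12,N+\tfrac12),\quad|r_3-j_0|<0.1,\quad|m|<\tfrac14 .\end{gathered}$$

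On a trapped solution, $A\ge1$ cannot hold for a time $2L$, since then $m\ge1-\frac32e^{-2}>\frac12$. Hence $|w|>5/4$ at arbitrarily early times. By Step 2, the solution is a doubly infinite sequence of cycles, and in particular it is nonconstant.

The same bound on $A$ shows that every cycle is readable. So the solution avoids $\mathcal H$ and represents a run that never halts. By Lemma 3, there is no trapped solution if $M$ rejects.

A trapped solution can visit $\mathcal B$ only in a cycle that executes a restart, or in the next cycle before $r_3$ has been reloaded. That next cycle has situation $j_0$ and starts with every $x_i$ within $0.01$ of $\#$. Steps 2 and 3, including (6), show that it passes through $\mathcal U$ just before it ends. This proves (P1).

**Step 5: Fresh runs.** Call a point *tidy* if
$$p=-4,\quad w\in[-3.6,-1.6],\quad r_1,r_2\in[\tfrac12,N+\tfrac12],\quad|m|\le\tfrac14,$$
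each $x_i$ is within $0.1$ of a symbol, and $r_3$ is within $0.1$ of a nonhalting code. Let $\mathcal E$ be the set of tidy points with $\nu(r_3)=\textit{restart}$.

Consider a cycle from a tidy point, and suppose that its stack operations again give values within $0.1$ of symbols. We claim that it stays in $\operatorname{int}\mathcal Z$. Up to a first contact with the boundary, Steps 2 and 3 keep $p$, $w$, and $m$ strictly inside their ranges. The registers stay in $[\frac12,N+\frac12]$, since each moves toward a point of that interval. By (5), $|x_i|\le N+Ne^{3N}<X$ during the cancelling pairs of gates. During the actual operation, $x_i$ moves monotonically to its new value. So there is no contact. The cycle ends at a tidy point, or in $\mathcal H$ if its situation is halting.

From $\mathcal E$, the first cycle pushes the markers and makes $b$ positive. The second has situation $j_0$ and passes through $\mathcal U$. This proves (P2).

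A solution from $\overline{\mathcal U}$ reaches a tidy point and then follows the fresh run. That run never pops the initial markers, so each pop exactly undoes an earlier push. It restores a value within $0.1$ of a symbol, and the claim above applies to every cycle. Until a restart is executed, $r_3\le j_*-0.9$, so the solution avoids $\mathcal B$. Lemma 3 now gives (P4) and the rest of (P3). ∎

### F. Turning Restarts into Growth and Failures into Decay

We now add a scale variable $u$. It grows slightly at each restart and shrinks whenever the simulation is outside $\mathcal Z$. The growth per restart must be chosen without knowing how long $M$ runs.

**Lemma 5.** *From $M$ one can compute a homogeneous hinge field $H$ on $\mathbb R^{12}$ such that every damped version of $H$ vanishes only at the origin, is GES if $M$ rejects, and has an expanding cone if $M$ accepts.*

*Proof.* **Step 1: The field.** Let $\mathcal Y=[-2,2]^{11}$, and scale $b$ so that $b\le1$ on $\mathcal Y$. Form $\hat f$ and $\hat b$ by replacing each term $(\zeta_k^{\mathsf T}y+d_k)_+$ with $(\zeta_k^{\mathsf T}v+d_ku)_+$. For $\beta\in(0,1]$, define $H$ by
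$$\begin{aligned}\dot v_i&=\hat f_i(v,u)-\Lambda\big[(v_i-u)_+-(-v_i-u)_+\big],\\ \dot u&=\beta\hat b(v,u)-\sum_i\big[(v_i-u)_++(-v_i-u)_+\big]+\Lambda(-u)_+ .\end{aligned}$$
For $u>0$, put $y=v/u$ and $c(y)=\sum_i(|y_i|-1)_+$. The function $c$ vanishes exactly on $\mathcal Z$, and
$$\dot u=(\beta b-c)u,\qquad\dot y_i=f_i(y)+(c-\beta b)y_i-\Lambda\operatorname{sign}(y_i)(|y_i|-1)_+ .\tag{7}$$

If $\Lambda>22+\max_{\mathcal Y}\|f\|_\infty$, then $\mathcal Y$ is forward invariant, and so is $\mathcal K$. The coefficient of $\Lambda$ in $\theta^{\mathsf T}H(\theta)$ is strictly negative at every nonzero $\theta\notin\operatorname{int}\mathcal K$. For large $\Lambda$, compactness of the unit sphere therefore gives $\theta^{\mathsf T}H(\theta)\le-\|\theta\|^2$ outside $\mathcal K$, for all $\beta\le1$. Both requirements on $\Lambda$ are first-order sentences, so we can compute a suitable integer.

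Under any damped version of $H$, a solution thus decays exponentially unless and until it enters $\mathcal K$. It then stays in $\mathcal K$ and obeys (7), with $u\le\|\theta\|\le7u$. On $\mathcal Y$,
$$\|\dot y-f(y)\|_\infty\le(\Lambda+2)c(y)+2\beta b(y).\tag{8}$$

**Step 2: Computing $\beta$.** For a path $y(\cdot)$ and an integer $T$, define
$$\Delta_T=\int_{-T}^Tc(y)+\min\Big\{\operatorname{dist}(y(0),\mathcal H),\ \operatorname{dist}(y(0),\mathcal B)+\max_{0\le t\le T}\operatorname{dist}(y(t),\mathcal U^c)\Big\},$$
$$\Delta_T'=\max_{0\le t\le T}\ \min\Big\{\min_{0\le s\le t}\operatorname{dist}(y(s),\mathcal Z^c),\ \operatorname{dist}(y(t),\mathcal U^c),\ \int_0^tb(y)\Big\}.$$
Evaluate these on solutions of $\dot y=f(y)$. Both are nondecreasing in $T$ and continuous in $y(0)$.

For each $y(0)\in\mathcal Y$, some $\Delta_T$ is positive. This follows from the integral term if the solution is not trapped, and from (P1) if it is. For each $y(0)\in\mathcal E$, some $\Delta_T'$ is positive by (P2). By compactness, $\min_{\mathcal Y}\Delta_T$ and $\min_{\mathcal E}\Delta_T'$ are positive for large $T$.

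All the data have computable Lipschitz constants, so these minima can be approximated to any accuracy by numerical integration on a grid. A search therefore finds $T$ and a rational $\eta>0$ that bounds both from below. This search terminates whether or not $M$ halts.

Now take a solution of (7) in $\mathcal Y$ with $\int_{-T}^Tc\le\delta$. By (8) and Gronwall's inequality, it stays within $C(\delta+\beta)$ of the solution of $\dot y=f(y)$ with the same $y(0)$, where $C$ is computable. We can thus compute rational $\delta,\beta>0$, with $3T\beta\le\delta/2$, such that this path has $\Delta_T>\delta$. Consequently, along (7),
$$\int_{t-T}^{t+T}c\le\delta\ \Longrightarrow\ y(t)\notin\mathcal H,\text{ and if }y(t)\in\mathcal B\text{ then }y\text{ visits }\mathcal U\text{ during }[t,t+T].\tag{9}$$
Inside $\mathcal Z$, the perturbation in (8) is at most $2\beta$. Using the margin $\Delta_T'\ge\eta$, we decrease $\beta$ so that (P2) also holds for (7).

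An equilibrium in $\mathcal K\setminus\{0\}$ would have $c=\beta b\le\beta$, so (9) would apply to it. If $b>0$, it would have to lie in $\mathcal U$, which is disjoint from $\mathcal B$. If $b=0$, it would be a constant trapped solution, contrary to (P1). Hence the origin is the only equilibrium.

**Step 3: $M$ rejects.** Take a solution of (7) and an interval $I=[t_-,t_+]$ with $\int_Ic\le\delta$. Suppose $y$ meets $\mathcal B$ during $[t_-+T,\,t_+-T]$, and let $t_0$ be the first such time. By (9), it reaches $\mathcal U$ by time $t_0+T$. On $\mathcal Z\setminus\mathcal B$, the $y$-equation in (7) is exactly $\dot y=f(y)$. By (P3), the solution then has $b=0$ until it reaches $\mathcal H$. By (9) again, this happens after $t_+-T$. In every case,
$$\int_Ib\le3T .$$

The same argument shows that $\int_0^\infty c=\infty$. Otherwise it would apply with $t_+=\infty$, and the solution would eventually avoid $\mathcal B$. Its limit set would have $b=c=0$ and would contain a trapped solution, contrary to (P3).

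We can therefore divide time into infinitely many intervals, each with $\int c=\delta$. Over each one, $u$ is multiplied by at most $e^{3T\beta-\delta}\le e^{-\delta/2}$. So every solution in $\mathbb R^{12}$ tends to zero. By continuity and compactness of the unit sphere, every solution halves its norm within a uniformly bounded time. Homogeneity then gives GES.

**Step 4: $M$ accepts.** By (P4) and (P2), for each $y(0)\in\overline{\mathcal U}$ there is $t>0$ with $y(t)\in\mathcal U$ and $u(t)>u(0)$. These are open conditions. By compactness, $t$ can be chosen from a finite subset of some interval $(0,T_1]$, with $u(t)/u(0)$ bounded below by a constant greater than one.

Let $\Phi_t$ be the flow of the damped field, and put $\operatorname{cone}(S)=\{(uy,u):u>0,\ y\in S\}$. Define
$$\mathcal C=\bigcup_{0\le t\le T_1}\Phi_t(\operatorname{cone}\overline{\mathcal U}),\qquad\mathcal O=\bigcup_{t\ge0}\Phi_t(\operatorname{cone}\mathcal U).$$
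The cone $\mathcal O$ is open, and $\mathcal C$ meets the unit sphere in a compact set. Repeating the returns to $\mathcal U$ shows that $\mathcal O\subset\mathcal C$ and that $\Phi_t(\mathcal C)\subset\mathcal O$ for $t\ge T_1$. It also gives $T_2\ge T_1$ with $\|\Phi_t(\theta)\|\ge3\|\theta\|$ for all $\theta\in\mathcal C$ and $t\ge T_2$.

The points $\Phi_t(\theta)$ with $\theta\in\mathcal C$, $\|\theta\|=1$, and $t\in[T_2,2T_2]$ form a compact subset of $\mathcal O$. Hence (3) holds with time $T_2$ and some $\rho\le1$. ∎

### G. Undecidability and Its Consequences for Convex Tests

**Theorem 1.** *Fix $l\ge2$, $\mu$, and $\gamma$ as in Section II-B. If $\gamma^2\le\mu_{\min}$, every instance is stable.*

*If $\gamma^2>\mu_{\min}$, one can compute from any Turing machine $M$ a rational instance with $d=12$ and $\|\phi\|\le1/2$, whose mean field vanishes only at $\theta=0$, such that:*

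1. *If $M$ rejects, the instance is stable, and $\theta_k\to0$ almost surely from every initial condition under every Robbins–Monro schedule.*
2. *If $M$ accepts, the instance is unstable. For every Robbins–Monro schedule and every $s_0$, there is a nonempty open set of $\theta_0$ from which $\|\theta_k\|\to\infty$ with positive probability.*

*In each case, stability or instability persists under sufficiently small changes of the features. No algorithm terminates on all rational instances with $d=12$ and correctly labels the stable and the unstable ones.*

*Proof.* The first statement is Proposition 2. For the rest, apply Lemma 2 to the field of Lemma 5, and use Proposition 1. An algorithm that labels the instances would separate accepting from rejecting Turing machines, which is impossible. ∎

For uniformly random actions, the threshold is $\gamma=1/\sqrt l$. With two actions, for example, $\gamma=0.70$ is always stable and $\gamma=0.71$ is already undecidable. Since $H$ is a damped version of itself, Lemma 5 also shows that GES is undecidable for homogeneous hinge fields on $\mathbb R^{12}$.

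**Corollary 1.** *Suppose $\gamma^2>\mu_{\min}$ and $d=12$.*

1. *It is undecidable whether $\mathbb E\|\theta_k\|^2\to0$ from all initial conditions for all sufficiently small constant stepsizes. For each fixed Robbins–Monro schedule, almost sure convergence and almost sure boundedness from all initial conditions are undecidable.*
2. *No algorithm assigns to every rational MDP a first-order formula in the feature entries that is true for Lebesgue almost all stable choices of features and false for almost all unstable ones.*
3. *No function that is computable on all rational instances gives valid constants $C$ and $\kappa$ in (2) for every stable instance.*

*Proof.* Each property in part 1 holds in case 1 of Theorem 1 and fails in case 2.

For part 2, let $S$ be the semialgebraic set defined by the formula, and let $\phi$ be the features constructed from $M$. If $M$ rejects, $S$ has full measure near $\phi$. A semialgebraic set of positive measure has an interior point, so $\phi$ lies in the closure of the interior of $S$. If $M$ accepts, $S$ has measure zero near $\phi$, so $\phi$ does not lie in that closure. Membership in the closure of the interior is a first-order sentence. Deciding it would separate the two cases.

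For part 3, the constants would give a time $T$ with $\max_{\|\theta\|=1}\|\Phi_T(\theta)\|\le1/2$ whenever the instance is stable. For an unstable instance this maximum is at least one, since otherwise $F$ would be GES. The maximum can be computed to any accuracy, which again separates the two cases. ∎

Part 2 covers feasibility of any LP, SDP, or sum-of-squares program whose data are polynomial in the features, even if its size is an arbitrary computable function of the MDP. On the other hand, evaluating the last maximum for $T=1,2,\dots$ eventually certifies any stable instance. Every stable instance therefore has a finite certificate, but there is no computable bound on how long the search for it must continue.

## IV. CONCLUSION AND FUTURE WORK

For linear Q-learning with zero rewards and a fixed action distribution, we have located the exact point at which stability testing breaks down. One quadratic Lyapunov function settles all instances when $\gamma^2\le\mu_{\min}$. Above this threshold, every terminating test misclassifies some exponentially stable or exponentially unstable instance. A convex framework that includes Q-learning must therefore accept conservatism, restrict the instances, or modify the algorithm.

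Our result concerns the worst case, and it gives no lower bound on the size of the feature perturbations that the instances tolerate. It also does not address mean square stability at one prescribed stepsize. It remains open to find the smallest number of features for which stability is undecidable, and to determine the complexity of the problem when a stability margin is given.
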